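# SHARP LOCAL COVERAGE FROM THE ENERGY SCORE VIA RANDOMLY SHIFTED ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorized Conformal Prediction (FacCP) learns conditional residual laws with the energy score. Its local-coverage theorem, however, assumes that the learned sets approximate oracle sets, and its bound is as large as that approximation error. We prove a guarantee in terms of the quantity that training controls. Let $e$ be the energy-metric error of the learned law of a $D$-dimensional residual. We shift the center of the learned ellipsoid by one random vector of length at most $h$ and read its radius off the learned law. If the true density is bounded above and below near the boundary, the realized local coverage error is $O(h^{-D/2}e)$, plus the usual calibration term. By contrast, the worst-case coverage error of every nonrandom set constructor, and the worst-case geometry error of every constructor, are at least of order $e^{2/(D+2)}$. We determine the whole trade-off: at geometry error $\varepsilon$, the optimal coverage error is of order $e\,\varepsilon^{-D/2}$. When the residual law is $\beta$-Hölder in the energy metric over $d$ covariates, the method attains the rate $N^{-\beta/(2\beta+d)}$. This rate is minimax among convex sets and, if $dD>2\beta$, polynomially faster than any recalibration of a fixed score.

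## 1 INTRODUCTION

A multivariate prediction set should have about the right probability at each query. Conformal prediction (CP) guarantees this only on average over queries. One global threshold is also locally accurate when the score is nearly *pivotal*, meaning that its conditional law hardly depends on the query.

FacCP (Anonymous, 2027) seeks such a score by retrieving a weighted empirical residual law, trained with the energy score, and converting it into a set. Its main theorem bounds the failure of pivotality by twice the probability on which learned and oracle sets disagree. This leaves two questions open. Does a small energy risk give accurate local coverage? And must coverage error be as large as geometry error?

The answers are yes and no, respectively. The energy metric barely detects errors confined to a thin layer around a given surface, so every fixed boundary is vulnerable. A randomly placed boundary is unlikely to align with such a layer. The difficulty is that the radius must be fitted after the center is drawn, and could move the boundary back onto the error. We rule this out with an energy estimate for a wave equation. Our contributions are:

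1. We bound the realized local coverage error of randomly shifted ellipsoids *linearly* in the energy-metric error, in every dimension (Thms. 3 and 4). The true density need not be continuous, and the learned law may be discrete.
2. We extend the analysis to other geometries. With a fresh shift per observation, the full pivotality defect is linear in the energy-metric error, with no regularity condition on the true law (Prop. 5).
3. We determine, up to constants, the optimal trade-off between geometry error and coverage error. The lower bound covers arbitrary randomized, nonconvex sets (Thm. 7).
4. Under the smoothness condition used in FacCP, we obtain the minimax rate and a polynomial separation from all methods that recalibrate a fixed score (Thm. 8).

## 2 RELATED WORK

Distribution-free conditional coverage cannot be achieved by informative sets (Barber et al., 2021), so existing guarantees depend on a model error. Besides FacCP, the closest are those of Plassier et al. (2025), in total variation, and Laplante (2026), in the Kolmogorov distance between score laws and hence in total variation or Kullback–Leibler divergence. The last two discrepancies are maximal when a retrieved law is compared with a continuous one. The first is the quantity that remains to be controlled. Re-indexing sets by their estimated probability, as we do, comes from this line of work; see also Chernozhukov et al. (2021).

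For localized CP (Guan, 2023; Hore & Barber, 2025), Min et al. (2026) give a general error decomposition. Conrad et al. (2026) obtain realized coverage error $N^{-\beta/(2\beta+d)}$, up to logarithms, when the conditional CDF of a fixed score is Hölder. Thm. 8 shows that no fixed score attains this rate under energy-metric smoothness when $dD>2\beta$. Ohn (2026) gives separate minimax bounds for the coverage and the shape of highest-density sets. Kunkel et al. (2026) study estimation rates under multivariate scoring rules.

Our tools come partly from discrepancy theory. Stolarsky (1973) related distance energies to mean-square discrepancy, and averaging discrepancy over random translations goes back to Kendall (1948). The exponent $2/(D+2)$ appears in upper bounds for spherical caps (Narcowich et al., 2010). Gerber et al. (2023) compare energy distance with total variation for smooth densities. The wave equation for spherical means (John, 1955) and energy estimates on spacelike surfaces (Friedrichs, 1954) are classical. To our knowledge, their use for quantile radii and the resulting sharp trade-off are new.

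## 3 PROBLEM STATEMENT

Let $X\sim P_X$ be the query and $R\in\mathbb R^D$, $D\ge2$, the residual of a fixed predictor. Write $P_x=\mathcal L(R\mid X=x)$. Reference data provide an estimate $\widehat P_x$, for example a retrieved law $\sum_jw_j(x)\delta_{R_j}$. Except in Thm. 8, we condition on these data. All laws have finite first moments, all maps are jointly measurable, and $B(u,t)$ is a closed Euclidean ball. Constants $C_D$ depend only on $D$ and may change between displays.

Given a score and $n$ independent calibration observations from the law of $(X,R)$, let $\widehat q$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest calibration score, or $\infty$ if this rank exceeds $n$. Let $F_x$ and $F$ be the conditional and marginal score CDFs. The realized local coverage is $F_x(\widehat q)$, and the pivotality defect is $\Delta_{\rm piv}=\sup_{x,a}|F_x(a)-F(a)|$.

**The FacCP guarantee.** Suppose the learned sets $\widehat G_a(x)$ satisfy $P_x(\widehat G_a(x)\triangle G^\star_a(x))\le\varepsilon_{\rm geom}$ for all $x,a$, where the oracle sets $G^\star_a(x)$ have conditional mass independent of $x$. Anonymous (2027, Thms. 4 and 11) shows that $\Delta_{\rm piv}\le2\varepsilon_{\rm geom}$ and, for continuous $F$, that with probability at least $1-\delta$,

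$$\sup_x|F_x(\widehat q)-(1-\alpha)|\le2\varepsilon_{\rm geom}+\sqrt{\frac{\log(2/\delta)}{2n}}+\frac2n.\tag{1}$$

**The training error.** The energy score is $\mathrm{ES}(Q,r)=\mathbb E|R'-r|-\frac12\mathbb E|R'-R''|$, with $R',R''$ independent draws from $Q$. Its excess risk when $R\sim P$ is

$$\mathbb E\,\mathrm{ES}(Q,R)-\mathbb E\,\mathrm{ES}(P,R)=\|P-Q\|_{\rm E}^2,\qquad\|\mu\|_{\rm E}^2:=c_D\int\frac{|\mathcal F\mu(\xi)|^2}{|\xi|^{D+1}}\,d\xi,\tag{2}$$

where $\mathcal F\mu(\xi)=\int e^{-i\xi\cdot r}d\mu(r)$ and $c_D=\Gamma(\frac{D+1}2)/(2\pi^{(D+1)/2})$ (Székely & Rizzo, 2013). We seek guarantees in terms of

$$e(x):=\|P_x-\widehat P_x\|_{\rm E}.$$

The mean $\mathbb E\,e(X)^2$ is exactly the excess energy risk of the learned model.

## 4 METHOD: SHIFTED ELLIPSOIDS

We define the score (Sec. 4.1), prove its local coverage (Sec. 4.2), and treat other set families (Sec. 4.3).

### 4.1 From Residual Laws to Shifted Sets

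Let $\widehat c(x)$ and $\widehat\Sigma(x)\succ0$ be any center and shape fitted on the reference data, such as the retrieved mean and regularized covariance. Put $A_x=\widehat\Sigma(x)^{1/2}$. Let $P_x^\circ$ and $Q_x^\circ$ be the images of $P_x$ and $\widehat P_x$ under $r\mapsto z=A_x^{-1}(r-\widehat c(x))$. A change of variables in (2) gives

$$\|P_x^\circ-Q_x^\circ\|_{\rm E}^2\le\chi_x\,e(x)^2,\qquad\chi_x:=\det(A_x)\,\|A_x^{-1}\|^{D+1}.\tag{3}$$

Fix $h>0$. Draw **one** vector $U$ uniformly from $B(0,h)$, independently of all data, and define

$$S(x,r):=Q_x^\circ\{z':|z'-U|<|z-U|\}.\tag{4}$$

For a retrieved law this is a weighted rank. For $0\le\gamma<1$, the set $G_\gamma(x)=\{r:S(x,r)\le\gamma\}$ is a closed ellipsoid with center $\widehat c(x)+A_xU$ and shape $\widehat\Sigma(x)$. Its Mahalanobis radius is within $h$ of the radius obtained with $U=0$.

We output $G_{\widehat q}(x)$. Since $U$ is frozen before calibration, this is ordinary split CP, and marginal coverage is at least $1-\alpha$. The CDF $F_x$ is computed with $U$ held fixed.

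### 4.2 Pivotality and Local Coverage

The main tool bounds the discrepancy of balls whose radius depends on their center.

**Lemma 1** (Variable-radius inequality). *Let $a:B(0,h)\to(0,T]$ be $\kappa$-Lipschitz with $\kappa<1$. For any laws $P,Q$,*

$$\int_{B(0,h)}\big[(P-Q)\big(B(u,a(u))\big)\big]^2du\le\frac{C_D\,T^{D-1}}{1-\kappa^2}\,\|P-Q\|_{\rm E}^2.$$

The discrepancy of $B(u,t)$ solves a wave system with unit speed, in which the radius $t$ plays the role of time. The graph of $a$ is spacelike when $\kappa<1$, so the energy crossing it is controlled. Quantile radii are always 1-Lipschitz in the center. The next condition makes their Lipschitz constant strictly smaller. Set $\eta=\min(\alpha,1-\alpha)/4$.

**Assumption 2** (Nondegenerate boundary). *For each $x$ there are radii $0\le\rho_x^-<\rho_x^+$ with*

$$P_x^\circ(B(0,\rho_x^-))<1-\alpha-2\eta,\qquad P_x^\circ(B(0,\rho_x^+))\ge1-\alpha+2\eta,$$

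*such that on the shell $\{\rho_x^--4h\le|z|\le\rho_x^++4h\}$ the law $P_x^\circ$ has a density with values in $[\underline p_x,\Lambda_x\underline p_x]$, where $\underline p_x>0$.*

Every positive continuous density satisfies this, whatever the fitted center and shape. The assumption asks for no accuracy from $\widehat P_x$. Write $\bar\rho_x=\rho_x^++4h$ and, for a sufficiently large $C_D$,

$$b(x):=C_D\,\eta^{-1}\big(\Lambda_x\chi_x\bar\rho_x^{\,D-1}\big)^{1/2}\;h^{-D/2}\,e(x).\tag{5}$$

Let $G_\gamma^\star(x)$ be the unshifted ellipsoid with center $\widehat c(x)$, shape $\widehat\Sigma(x)$ and true conditional mass $\gamma$.

**Theorem 3** (Energy error controls local coverage). *Under Assumption 2, for every $x$, every $\gamma$ with $|\gamma-(1-\alpha)|\le\eta$, and every $\lambda>0$,*

$$\mathbb P_U\big(|F_x(\gamma)-\gamma|>\lambda\big)\le\frac{b(x)^2}{\lambda^2},\qquad\text{and hence}\qquad\mathbb E_U|F_x(\gamma)-\gamma|\le2b(x).\tag{6}$$

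*Moreover, for every value of $U$,*

$$P_x\big(G_\gamma(x)\triangle G_\gamma^\star(x)\big)\le|F_x(\gamma)-\gamma|+C_D\Lambda_x\underline p_x\bar\rho_x^{\,D-1}h.\tag{7}$$

For fixed $h$ and fixed constants in (5), coverage error therefore vanishes linearly in $e(x)$, although the geometry error need not vanish at all. Global calibration preserves this. Write $\nu b=\int b\,d\nu$.

**Theorem 4** (Local coverage after global calibration). *Suppose Assumption 2 holds. Fix $\delta\in(0,1)$ and a probability measure $\nu$ on queries, and suppose*

$$s:=\frac{5\,P_Xb}{\sqrt\delta}+\sqrt{\frac{\log(6/\delta)}{2n}}+\frac2n\le\eta.$$

*With probability at least $1-\delta$ over $U$ and the calibration sample,*

$$\int|F_x(\widehat q)-(1-\alpha)|\,d\nu(x)\le\frac{10\,\nu b}{\sqrt\delta}+s.\tag{8}$$

*Without the restriction on $s$, the left side has expectation at most $C\eta^{-1}(\nu b+P_Xb+n^{-1/2})$, with $C$ absolute.*

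Taking $\nu=\delta_x$ gives coverage at one query, and taking a target covariate law gives transfer under covariate shift. Taking $\nu=P_X$, with the constants in (5) uniformly bounded, bounds the mean local coverage error by a multiple of

$$h^{-D/2}\sqrt{\text{excess energy risk}}+n^{-1/2}.$$

### 4.3 Other Geometries

**Fresh shifts.** Let $\widehat S(x,r)\in[0,\infty)$ be any learned score with Lebesgue-null level sets in $r$, and let $\widehat G_a(x)$ be its sublevel sets. Give each observation its own independent shift $U$, uniform on $B(0,h)$. Define

$$H_x(a)=\mathbb P\big(\widehat S(x,R'-U)\le a\big),\quad R'\sim\widehat P_x,\qquad\bar S=H_X\big(\widehat S(X,R-U)\big).$$

The resulting sets are translates of the original ones. In the next statement, $F_x$ is the CDF of $\bar S$ given $X=x$, so it averages over the shift.

**Proposition 5** (Uniform pivotality). *Suppose $\widehat G_a(x)$ has finite volume and perimeter at most $\Pi_x$ whenever $H_x(a)<1$. Put $\bar b(x)=C_D\Pi_x^{1/2}h^{-D/2}e(x)$. For arbitrary true laws,*

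$$\sup_{\gamma\in[0,1]}|F_x(\gamma)-\gamma|\le\bar b(x),\qquad\Delta_{\rm piv}\le2\sup_x\bar b(x),$$

*and (1) holds with $\sup_x\bar b(x)$ in place of $\varepsilon_{\rm geom}$.*

These hypotheses concern only fitted objects. For retrieved laws they hold for the gauge of any ellipsoid, box or full-dimensional zonotope.

**Frozen convex templates.** Let $K$ be a convex body with $0$ in its interior and gauge $\|\cdot\|_K$. Along with the frozen $U$, draw one independent Haar rotation $O$ conditioned on $\|O-I\|\le h$. Replace $|\cdot-U|$ in (4) by $\|O^{-1}(\cdot-U)\|_K$, and compute $F_x$ with $(U,O)$ fixed.

**Proposition 6** (All levels at once). *If $P_x^\circ$ and $Q_x^\circ$ are supported in $B(0,\rho)$ and $P_x^\circ$ has density at most $\bar p$, then*

$$\Big(\mathbb E_{U,O}\sup_{\gamma\in[0,1]}|F_x(\gamma)-\gamma|^3\Big)^{1/3}\le C(K,h,\rho,\bar p)\,\chi_x^{1/3}e(x)^{2/3}.$$

## 5 OPTIMALITY

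Fix a law $P_0$ on $[-1,1]^D$ whose density $p_0$ is bounded above and away from zero, with $P_0(B(0,\frac12))\ge1-\alpha/4$. Let $\mathcal P$ contain all laws with density between $p_0/2$ and $3p_0/2$. Assumption 2 holds uniformly on $\mathcal P$ with $\widehat c=0$, $\widehat\Sigma=I$, $\rho^-=0$, $\rho^+=\frac12$ and any $h\le\frac18$. We call (4) with this center and shape the *shifted ball*.

### 5.1 The Trade-off Between Geometry and Coverage

A *constructor* maps a law $Q$ to a possibly random Borel set $G$. An *oracle* assigns to each $P\in\mathcal P$ a Borel set $G_P^\star$ of $P$-mass $1-\alpha$. Define

$$\mathrm{Cov}(e)=\sup\mathbb E|P(G)-(1-\alpha)|,\qquad\mathrm{Geo}(e)=\sup\mathbb E\,P(G\triangle G_P^\star),$$

where both suprema run over $P\in\mathcal P$ and finitely supported $Q$ with $\|P-Q\|_{\rm E}\le e$. The argument behind (1) is the inequality $\mathrm{Cov}\le\mathrm{Geo}$.

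**Theorem 7** (Sharp trade-off). *There are positive constants $c,C,\varepsilon_0$, depending only on $D,\alpha,p_0$, such that the following hold whenever $0<Ce^{2/(D+2)}\le\varepsilon\le\varepsilon_0$.*

*(a) For every constructor and oracle, $\mathrm{Geo}(e)\ge c\,e^{2/(D+2)}$. For every nonrandom constructor, $\mathrm{Cov}(e)\ge c\,e^{2/(D+2)}$.*

*(b) For every constructor and oracle, $\mathrm{Geo}(e)\le\varepsilon$ implies $\mathrm{Cov}(e)\ge c\,e\,\varepsilon^{-D/2}$.*

*(c) For the oracle of centered balls, the shifted ball at level $1-\alpha$, with $h$ a suitable constant multiple of $\varepsilon$, has $\mathrm{Geo}(e)\le\varepsilon$ and $\mathrm{Cov}(e)\le C\,e\,\varepsilon^{-D/2}$.*

Thus, for an oracle determined by the true law, the route through (1) cannot give a worst-case bound better than $e^{2/(D+2)}$. It is sharp only at the endpoint $\varepsilon\asymp e^{2/(D+2)}$, whereas Thm. 3 is sharp throughout the range. One could instead let the oracle be the fitted family re-indexed by true mass, but the hypothesis of (1) would then merely restate approximate pivotality.

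### 5.2 Rates from Data

Let $X$ be uniform on $[0,1]^d$ and fix $0<\beta\le1$ and $L>0$. Consider all models with

$$P_x\in\mathcal P,\qquad\|P_x-P_{x'}\|_{\rm E}\le L|x-x'|^\beta.$$

This is the global form of the smoothness condition in Anonymous (2027, Prop. 6). A procedure uses $N\ge2$ observations, and any independent randomness, to output a set $G$ at a fixed query $x_0\in[0,1]^d$. Its *risk* is the supremum of $\mathbb E|P_{x_0}(G)-(1-\alpha)|$ over these models.

**Theorem 8** (Minimax rate and separation). *There are positive constants $c,C$, depending only on $D,d,\alpha,\beta,L,p_0$, such that:*

*(a) The conformalized shifted ball, with $h=\frac18$ and kernel retrieval, has risk at most $CN^{-\beta/(2\beta+d)}$.*

*(b) Every procedure that outputs convex sets has risk at least $cN^{-\beta/(2\beta+d)}$.*

*(c) Every procedure that selects its output from a nested family of Borel sets fixed in advance has risk at least $cN^{-2\beta/(2\beta+d(D+2))}$.*

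Part (c) covers the realized coverage of localized CP, randomly localized CP and PIT post-processing (Laplante, 2026) with any fixed base score, however they are tuned. Its rate is strictly slower than (a) exactly when $dD>2\beta$. For $\beta=1$, $d=3$ and $D=12$, the two rates are $N^{-1/5}$ and $N^{-1/22}$.

## 6 CONCLUSION

One random shift of the center makes local coverage error linear in the energy-metric error, while keeping ellipsoidal sets and a single conformal threshold. The price in geometry error is optimal, and no nonrandom constructor has a comparable worst-case guarantee.

**Limitations.** The factor $h^{-D/2}$ is exponential in $D$, which Thm. 7 shows to be unavoidable. The error $e(x)$ is a population quantity, so our bounds are not data-driven certificates. With a frozen shift, the guarantees hold for each query or query distribution. Our bound that is simultaneous over queries uses fresh shifts. We do not claim that the exponent in Prop. 6 is sharp, and we report no experiments.

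## REFERENCES

Anonymous. Adaptive conformal prediction via learned residual-law retrieval. Submitted to ICLR, 2027.

R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 10, 2021.

J. H. Bramble and S. R. Hilbert. Estimation of linear functionals on Sobolev spaces with application to Fourier transforms and spline interpolation. *SIAM J. Numer. Anal.*, 7, 1970.

L. Brandolini, S. Hofmann, and A. Iosevich. Sharp rate of average decay of the Fourier transform of a bounded set. *Geom. Funct. Anal.*, 13, 2003.

V. Chernozhukov, K. Wüthrich, and Y. Zhu. Distributional conformal prediction. *PNAS*, 118, 2021.

A. Conrad, R. Isaev, D. Belomestny, E. Moulines, and S. Samsonov. Beyond marginal validity: Finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.

K. O. Friedrichs. Symmetric hyperbolic linear differential equations. *Comm. Pure Appl. Math.*, 7, 1954.

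P. R. Gerber, T. Jiang, Y. Polyanskiy, and R. Sun. Density estimation using the perceptron. arXiv:2312.17701, 2023.

L. Guan. Localized conformal prediction: A generalized inference framework for conformal prediction. *Biometrika*, 110, 2023.

R. Hore and R. F. Barber. Conformal prediction with local weights: Randomization enables robust guarantees. *JRSS B*, 87, 2025.

F. John. *Plane Waves and Spherical Means Applied to Partial Differential Equations*. Interscience, 1955.

D. G. Kendall. On the number of lattice points inside a random oval. *Quart. J. Math.*, 19, 1948.

L. Kunkel, M. Trabs, and T. Gneiting. Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385, 2026.

F. Laplante. A post-processing conformal prediction approach for conditional coverage via pivotal scores. arXiv:2605.25852, 2026.

Y. Min, L. Peng, and C. Zou. A unified theory of conditional coverage in weighted conformal prediction. arXiv:2605.11602, 2026.

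F. J. Narcowich, X. Sun, J. D. Ward, and Z. Wu. LeVeque type inequalities and discrepancy estimates for minimal energy configurations on spheres. *J. Approx. Theory*, 162, 2010.

I. Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.

V. Plassier, A. Fishkov, M. Guizani, M. Panov, and E. Moulines. Probabilistic conformal prediction with approximate conditional validity. *ICLR*, 2025.

K. B. Stolarsky. Sums of distances between points on a sphere. II. *Proc. Amer. Math. Soc.*, 41, 1973.

G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference*, 143, 2013.

## A PROOFS

We use a standard fact about the unit ball $\mathbb B$. The Fourier transforms of $\mathbf 1_{\mathbb B}(y)$ and $y\mathbf 1_{\mathbb B}(y)$ have moduli $(2\pi/|\xi|)^{D/2}|J_\nu(|\xi|)|$, with $\nu=D/2$ and $\nu=D/2+1$ respectively. Since the Bessel functions satisfy $|J_\nu(t)|\le C_\nu t^{-1/2}$,

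$$|\mathcal F\mathbf 1_{\mathbb B}(\xi)|^2+|\mathcal F(y\mathbf 1_{\mathbb B})(\xi)|^2\le C_D\min\{1,|\xi|^{-D-1}\}.\tag{9}$$

### A.1 Upper Bounds

*Proof of Lemma 1.* Extend $a$ to $\mathbb R^D$ by composing it with the nearest-point projection onto $B(0,h)$. The extension is $\kappa$-Lipschitz, with values in $[t_0,T]$ for some $t_0>0$. Put $\mu=P-Q$.

**Reduction to smooth densities.** For fixed $z$ and unit vector $\omega$, the map $t\mapsto t-a(z+t\omega)$ is strictly increasing. The set $\{u:|z-u|=a(u)\}$ therefore meets each ray from $z$ at most once, so it is Lebesgue-null. By Fubini's theorem, $(P+Q)(\partial B(u,a(u)))=0$ for almost every $u$. For such $u$, the mass that a Gaussian mollification of $\mu$ gives to $B(u,a(u))$ converges to its $\mu$-mass. Mollification does not increase $\|\mu\|_{\rm E}$, by (2). By Fatou's lemma, we may thus assume that $\mu$ has a smooth density $f$ which, with all its derivatives, lies in $L^1\cap L^\infty$.

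**The wave system.** For $t>0$ define

$$V(u,t)=\int_{|y|\le t}f(u+y)\,dy,\qquad W(u,t)=\int_{|y|\le t}\frac yt\,f(u+y)\,dy.$$

Plancherel's theorem, scaling and (9) give

$$\|V(\cdot,t)\|_2^2+\|W(\cdot,t)\|_2^2\le C_D\,t^{D-1}\|\mu\|_{\rm E}^2.\tag{10}$$

Let $\sigma$ denote surface measure. Differentiation in $t$ and the divergence theorem give

$$\partial_tV=\int_{|y|=t}f(u+y)\,d\sigma=\operatorname{div}_uW+\frac DtV,\qquad\partial_tW+\frac Wt=\int_{|y|=t}\frac ytf(u+y)\,d\sigma=\nabla_uV.$$

Consequently,

$$\partial_t(V^2+|W|^2)-2\operatorname{div}_u(VW)=\frac2t\big(DV^2-|W|^2\big)\ge-\frac2t|W|^2.\tag{11}$$

**Energy on the graph.** The field $\Phi(u)=\int_{a(u)}^TV(u,t)W(u,t)\,dt$ is Lipschitz, and both it and its first derivatives are integrable. Hence $\int\operatorname{div}\Phi\,du=0$, which reads

$$\int\!\!\int_{a(u)}^T\operatorname{div}_u(VW)\,dt\,du=\int(VW)(u,a(u))\cdot\nabla a(u)\,du.$$

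Integrating (11) over $\{a(u)\le t\le T\}$ now yields

$$\int\big[V^2+|W|^2+2VW\cdot\nabla a\big]_{t=a(u)}du\le\|V(\cdot,T)\|_2^2+\|W(\cdot,T)\|_2^2+2\int_0^T\|W(\cdot,t)\|_2^2\,\frac{dt}t.$$

By (10) and $D\ge2$, the right side is at most $C_DT^{D-1}\|\mu\|_{\rm E}^2$. The integrand on the left equals

$$(1-|\nabla a|^2)V^2+|W+V\nabla a|^2\ge(1-\kappa^2)V^2.$$

Since $V(u,a(u))=\mu(B(u,a(u)))$, the lemma follows. □

For the next two proofs, fix $x$, drop it from the notation, and write $P=P_x^\circ$ and $Q=Q_x^\circ$.

**Lemma 9** (Quantile radii). *Under Assumption 2, let $|\gamma-(1-\alpha)|\le2\eta$ and $a_\gamma(u)=\min\{t\ge0:P(B(u,t))\ge\gamma\}$. On $B(0,h)$ we have $0<a_\gamma\le\bar\rho$ and $P(B(u,a_\gamma(u)))=\gamma$, and $a_\gamma$ is Lipschitz with constant $\kappa=1-1/\Lambda$.*

*Proof.* Inclusion of balls gives $\rho^--h\le a_\gamma(u)\le\rho^++h$. Call a ball *admissible* if its center lies in $B(0,h)$ and its radius in $[(\rho^--h)_+,\rho^++3h]$. The boundary of an admissible ball lies in the shell, so it is $P$-null. This gives $a_\gamma(u)>0$ and $P(B(u,a_\gamma(u)))=\gamma$.

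Let $g$ equal the density of $P$ on the shell and $\underline p$ elsewhere. Every admissible ball $B$ contains the region inside the shell and misses the region outside it. Thus $P(B)-\int_Bg$ is the same for all admissible balls.

For a unit vector $v$, put $B_\theta=B(u+\theta v,a_\gamma(u)+\kappa\theta)$. Suppose first that $g$ is continuous, and let $\mathbf n$ be the outer normal. Writing $g=\underline p+(g-\underline p)$ and using $\int_{\partial B_\theta}\mathbf n\,d\sigma=0$, we get

$$\frac d{d\theta}\int_{B_\theta}g=\int_{\partial B_\theta}(\kappa+v\cdot\mathbf n)\,g\,d\sigma\ge\sigma(\partial B_\theta)\,\underline p\,\big[\kappa-(1-\kappa)(\Lambda-1)\big]=0.$$

Mollification preserves the bounds on $g$, so $\theta\mapsto\int_{B_\theta}g$ is nondecreasing for measurable $g$ too. If $u'=u+\theta v\in B(0,h)$ with $\theta\ge0$, then $\theta\le2h$ and $B_\theta$ is admissible. Hence $P(B_\theta)\ge\gamma$, that is, $a_\gamma(u')\le a_\gamma(u)+\kappa|u'-u|$. □

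*Proof of Theorem 3.* Let $0<\lambda\le\eta$ and $B_\pm=B(U,a_{\gamma\pm\lambda}(U))$, so that $P(B_\pm)=\gamma\pm\lambda$.

If $Q(B_+)>\gamma$, every point outside $B_+$ has score above $\gamma$, so $F_x(\gamma)\le\gamma+\lambda$. If $Q(B_-)\le\gamma$, every point of $B_-$ has score at most $\gamma$, so $F_x(\gamma)\ge\gamma-\lambda$. Therefore

$$|F_x(\gamma)-\gamma|>\lambda\quad\Longrightarrow\quad\max_\pm|(P-Q)(B_\pm)|\ge\lambda.$$

Apply Markov's inequality, Lemmas 1 and 9, the bound $1-\kappa^2\ge1/\Lambda$, and (3). This gives

$$\mathbb P_U\big(|F_x(\gamma)-\gamma|>\lambda\big)\le\frac{C_D\Lambda\bar\rho^{\,D-1}\chi\,e(x)^2}{h^D\lambda^2}\le\frac{\eta^2b(x)^2}{\lambda^2}.$$

For $\eta<\lambda\le1$, the case $\lambda=\eta$ bounds the probability by $b(x)^2\le b(x)^2/\lambda^2$. For $\lambda>1$ it is zero. Integrating $\min\{1,b(x)^2/\lambda^2\}$ completes (6).

In standardized coordinates, $G_\gamma(x)$ and $B(U,a_\gamma(U))$ are concentric balls, so their symmetric difference has mass $|F_x(\gamma)-\gamma|$. The balls $B(U,a_\gamma(U))$ and $B(0,a_\gamma(0))$ differ only where $\big||z|-a_\gamma(0)\big|\le2h$. This region lies in the shell and has volume at most $C_D\bar\rho^{\,D-1}h$, which proves (7). □

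*Proof of Theorem 4.* Let $|\gamma-(1-\alpha)|\le\eta$. For any event $E$ determined by $U$, (6) gives

$$\mathbb E\big[|F_x(\gamma)-\gamma|\mathbf 1_E\big]\le\int_0^\infty\min\{\mathbb P(E),b(x)^2/\lambda^2\}\,d\lambda=2b(x)\sqrt{\mathbb P(E)}.$$

Put $Z_\nu(\gamma)=\int|F_x(\gamma)-\gamma|\,d\nu$. Integrating over $\nu$ with $E=\{Z_\nu(\gamma)>\lambda\}$ gives $\mathbb P(E)\le4(\nu b)^2/\lambda^2$. In particular,

$$\mathbb P\big(Z_\nu(\gamma)>5\,\nu b/\sqrt\delta\big)\le\delta/6.\tag{12}$$

Set $\gamma_\pm=1-\alpha\pm s$ and $\epsilon_n=\sqrt{\log(6/\delta)/(2n)}$, and let $\widehat F_n$ be the empirical CDF of the calibration scores. Apply (12) at both levels $\gamma_\pm$, for both $\nu$ and $P_X$. Conditionally on $U$, Hoeffding's inequality shows that each of

$$\widehat F_n(\gamma_+)\ge F(\gamma_+)-\epsilon_n,\qquad\widehat F_n(\gamma_-)\le F(\gamma_-)+\epsilon_n$$

fails with probability at most $\delta/6$. All six bounds thus hold with probability at least $1-\delta$.

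On this event, $|F(\gamma_\pm)-\gamma_\pm|\le Z_{P_X}(\gamma_\pm)$ gives

$$\widehat F_n(\gamma_-)\le1-\alpha-\frac2n<\frac{\lceil(n+1)(1-\alpha)\rceil}n\le1-\alpha+\frac2n\le\widehat F_n(\gamma_+).$$

Hence $\gamma_-<\widehat q\le\gamma_+$. By monotonicity of $F_x$, the left side of (8) is at most $s+Z_\nu(\gamma_+)+Z_\nu(\gamma_-)$, which proves (8).

If $s>\eta$, the right side of (8) divided by $\eta$ exceeds one. So (8), with its right side divided by $\eta$, holds with probability at least $1-\delta$ for every $\delta$. Integrating this quantile bound over $\delta\in(0,1)$ gives the bound in expectation. □

*Proof of Proposition 5.* The CDF $H_x$ is continuous with $H_x(0)=0$, because $R'-U$ has a density and the level sets are null. The case $\gamma=1$ is trivial. For $\gamma<1$, let $a=\max\{t:H_x(t)\le\gamma\}$ and $G=\widehat G_a(x)$. With $\psi_h$ the density of $U$,

$$F_x(\gamma)-\gamma=\int\varphi\,d(P_x-\widehat P_x),\qquad\varphi=\mathbf 1_G*\psi_h.$$

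Here $\mathcal F\varphi$ is integrable, being a product of two $L^2$ functions. Fourier inversion and Cauchy–Schwarz give

$$|F_x(\gamma)-\gamma|^2\le C_D\,e(x)^2\int|\mathcal F\mathbf 1_G|^2|\mathcal F\psi_h|^2|\xi|^{D+1}d\xi.$$

By (9),

$$|\mathcal F\psi_h(\xi)|^2|\xi|^{D+1}\le C_Dh^{-D-1}\min\{h|\xi|,1\}^{D+1}\le C_Dh^{-D-1}\big(1-\exp(-h^2|\xi|^2/2)\big).$$

Let $Y$ be standard Gaussian. Plancherel's theorem and the translation bound $\operatorname{vol}(G\triangle(G+v))\le|v|\operatorname{Per}(G)$ give

$$\frac2{(2\pi)^D}\int|\mathcal F\mathbf 1_G|^2\big(1-\exp(-h^2|\xi|^2/2)\big)d\xi=\mathbb E\operatorname{vol}\big(G\triangle(G+hY)\big)\le\sqrt D\,h\,\Pi_x.$$

This proves the first claim. Averaging over $x$ gives the bound on $\Delta_{\rm piv}$.

For (1), repeat the two Hoeffding bounds of the preceding proof with $s=\sup_x\bar b(x)+\sqrt{\log(2/\delta)/(2n)}+2/n$. They give $\gamma_-<\widehat q\le\gamma_+$, and the first claim then applies at every $x$. If $\gamma_+\ge1$ or $\gamma_-\le0$, the corresponding side of (1) is trivial. □

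*Proof of Proposition 6.* Brandolini et al. (2003) prove that every convex body satisfies

$$\int_{S^{D-1}}|\mathcal F\mathbf 1_K(t\omega)|^2d\sigma(\omega)\le C_Kt^{-D-1},\qquad t>0.$$

Let $H_P(t)$ and $H_Q(t)$ be the masses of $U+tOK$ under $P_x^\circ$ and $Q_x^\circ$, extended by zero to $t<0$. The law of $(U,O)$ has a bounded density with respect to the product of Lebesgue and Haar measure. Plancherel's theorem in the shift, the displayed estimate and (3) therefore give

$$\mathbb E\big(H_P(t)-H_Q(t)\big)^2\le Ct^{D-1}\chi_xe(x)^2.$$

Both CDFs equal one beyond some $T=T(K,h,\rho)$, and $H_P$ is Lipschitz with constant $M=\bar pDT^{D-1}\operatorname{vol}(K)$. Suppose $|H_Q-H_P|=v$ at a point. Since $H_Q$ is monotone, on one side of that point the gap at distance $t$ is at least $v-Mt$. Hence

$$\|H_P-H_Q\|_\infty^3\le3M\int_0^T(H_P-H_Q)^2dt.$$

Finally, for $\gamma<1$ we have $F_x(\gamma)=H_P(q)$ for a radius $q$ with $H_Q(q-)\le\gamma\le H_Q(q)$. Continuity of $H_P$ gives $|F_x(\gamma)-\gamma|\le\|H_P-H_Q\|_\infty$. Taking expectations completes the proof. □

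### A.2 Lower Bounds and Rates

All lower bounds use one perturbation, which exists for every measurable set of nontrivial mass.

**Lemma 10** (Boundary perturbation). *There are $C_0<\infty$ and $w_0\in(0,\eta]$, depending only on $D,\alpha,p_0$, with the following property. For every Borel set $G^\star$ with $|P_0(G^\star)-(1-\alpha)|\le\eta$ and every $w\in(0,w_0]$, there is a function $f$ with $|f|\le p_0/2$ and $\int f=0$ such that*

$$\|f\|_{\rm E}\le C_0w^{(D+2)/2},\qquad\int f^2/p_0\le C_0w,$$

*and, for every Borel set $G$,*

$$\int_Gf\ge w-\tfrac12P_0(G\triangle G^\star).\tag{13}$$

*Proof.* Since $p_0$ is bounded, $G^\star$ and its complement each fill at least a fraction $2\zeta$ of $[-1,1]^D$, for a constant $\zeta>0$. Divide this cube into $M^D$ cells of side $\ell=2/M$. Call an axis-parallel subcube of side $\ell$, not necessarily a cell, *mixed* if $G^\star$ fills a fraction of it lying in $[\zeta,1-\zeta]$.

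**Many mixed cubes.** At least $\zeta M^D$ cells have fraction at least $\zeta$, and at least $\zeta M^D$ have fraction at most $1-\zeta$. For each ordered pair consisting of one cell of each kind, slide the first onto the second by changing coordinates $1,\dots,D$ in order. The fraction varies continuously, so some position is mixed. Mark a cell on the path that contains the center of this mixed cube.

Each cell lies on at most $DM^{D+1}$ paths, so at least $\zeta^2M^{D-1}/D$ cells are marked. Choose one mixed cube for each marked cell, and keep the marked cells in the most frequent parity class of the index vector. Their cubes have disjoint interiors. We may thus select exactly $\lceil\zeta^2M^{D-1}/(2^DD)\rceil\asymp\ell^{1-D}$ mixed cubes $T_i$ with disjoint interiors.

**The perturbation.** Let $\pi_i$ be the $L^2(T_i)$ projection of $\mathbf 1_{G^\star}$ onto polynomials of degree at most $D$, and put

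$$g=\sum_i(\mathbf 1_{G^\star}-\pi_i)\mathbf 1_{T_i}.$$

Rescaling and equivalence of norms on polynomials give $\|g\|_\infty\le C$. Also $\int_{T_i}g^2\ge c\ell^D$. Otherwise, after rescaling to the unit cube, a sequence of indicators with means in $[\zeta,1-\zeta]$ would converge in $L^2$ to a polynomial. That polynomial would take only the values $0$ and $1$, hence be constant, contradicting its mean. By orthogonality,

$$\int g=0,\qquad\int_{G^\star}g=\|g\|_2^2\asymp\ell.$$

**Its energy.** On a cube of side $\ell$, a smooth function $\varphi$ is within $C_D\ell^{D+1}\|\nabla^{D+1}\varphi\|_{L^2}$ in $L^2$ of a polynomial of degree at most $D$ (Bramble & Hilbert, 1970). Since $g$ annihilates these polynomials on each $T_i$, Cauchy–Schwarz gives

$$\Big|\int g\varphi\Big|\le C\ell^{D+1}\|g\|_2\|\nabla^{D+1}\varphi\|_2$$

for all Schwartz functions $\varphi$. By duality, $\int|\mathcal Fg|^2|\xi|^{-2D-2}\le C\ell^{2D+2}\|g\|_2^2$. Therefore

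$$\|g\|_{\rm E}^2\le c_D\Big(\int|\mathcal Fg|^2\Big)^{1/2}\Big(\int|\mathcal Fg|^2|\xi|^{-2D-2}\Big)^{1/2}\le C\ell^{D+1}\|g\|_2^2\le C\ell^{D+2}.$$

Let $f$ be a fixed small positive multiple of $g$, so that $|f|\le p_0/2$ and $\int_{G^\star}f\ge c_1\ell$. Take $w_0=\min(2c_1,\eta)$ and $M=\lfloor2c_1/w\rfloor$. Then $w\le c_1\ell\le2w$, which gives both norm bounds. Finally, (13) follows from $\int_{G^\star}f\ge w$ and $|f|\le p_0/2$. □

*Proof of Theorem 7.* Fix a finitely supported $Q$ with $\|Q-P_0\|_{\rm E}\le e/2$; a suitable empirical measure will do. Let $G$ be the output on input $Q$, and put $w_*=(e/(2C_0))^{2/(D+2)}$. Choose $C$ and $\varepsilon_0$ so that $w_*\le\varepsilon\le w_0$.

Suppose that $w\in[w_*,w_0]$ and that $\mathbb E\,P_0(G\triangle G^\star)\le w$ for some $G^\star$ as in Lemma 10. Take the corresponding $f$ and set $\theta=(w_*/w)^{(D+2)/2}\le1$. The law $P_1$ with density $p_0+\theta f$ belongs to $\mathcal P$ and satisfies $\|P_1-Q\|_{\rm E}\le e$. By (13), $\mathbb EP_1(G)-\mathbb EP_0(G)\ge\theta w/2$. Both $P_0$ and $P_1$ are possible true laws for the input $Q$, so

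$$\mathrm{Cov}(e)\ge\frac{\theta w}4=\frac{e\,w^{-D/2}}{8C_0}.\tag{14}$$

(a) If $\mathrm{Geo}(e)\le w_*$, then (14) with $G^\star=G_{P_0}^\star$ and $w=w_*$ gives $\mathrm{Geo}(e)\ge\mathrm{Cov}(e)\ge w_*/4$. Hence $\mathrm{Geo}(e)\ge w_*/4$ in all cases. For nonrandom $G$, either $|P_0(G)-(1-\alpha)|>\eta\ge w_*$, or (14) applies with $G^\star=G$ and $w=w_*$.

(b) Apply (14) with $G^\star=G_{P_0}^\star$ and $w=\varepsilon$.

(c) For $h\le\frac18$, Thm. 3 gives $\mathrm{Cov}(e)\le C_1eh^{-D/2}$ and $\mathrm{Geo}(e)\le C_1(h+eh^{-D/2})$. Take $h=\varepsilon/(2C_1)$, with $\varepsilon_0$ small enough that $h\le\frac18$. If $C$ is large enough, then $\varepsilon\ge Ce^{2/(D+2)}$ implies $C_1eh^{-D/2}\le\varepsilon/2$. □

*Proof of Theorem 8.* (a) Use $m=\lfloor N/2\rfloor$ reference observations and calibrate on the rest. Let $\tau=m^{-1/(2\beta+d)}$. Take $\widehat P_x$ uniform on the $n_x$ reference residuals with $|X_j-x|\le\tau$, and $\widehat P_x=\delta_0$ if $n_x=0$.

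Given the covariates, the measures $\delta_{R_j}-P_{X_j}$ are independent and centered in the Hilbert space defined by (2). Their squared norms are at most the diameter $2\sqrt D$ of the cube. The average of the retrieved $P_{X_j}$ is within $L\tau^\beta$ of $P_x$. Since $n_x$ is binomial with success probability at least $c\tau^d$,

$$\mathbb E\,e(x)^2\le L^2\tau^{2\beta}+4\sqrt D\;\mathbb E\frac1{n_x+1}\le L^2\tau^{2\beta}+\frac C{m\tau^d}\le CN^{-2\beta/(2\beta+d)},$$

uniformly in $x$. Apply the expectation bound of Thm. 4 with $\nu=\delta_{x_0}$, and average over the reference sample.

**Alternatives for the lower bounds.** The null model has residual law $P_0$ at every query. Given $f$ from Lemma 10 and $\theta\in(0,1]$, define an alternative with conditional density

$$p_0+\theta\,(1-|x-x_0|/\tau)_+^\beta\,f,\qquad\tau^\beta=\theta C_0w^{(D+2)/2}/L.$$

It satisfies the Hölder condition, because $|u^\beta-v^\beta|\le|u-v|^\beta$ for $u,v\ge0$. Bounding Kullback–Leibler divergence by $\chi^2$ for each observation, the laws of the two samples satisfy

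$$\mathrm{KL}\le N(2\tau)^d\theta^2C_0w\le CN\,\theta^{2+d/\beta}\,w^{1+d(D+2)/(2\beta)}.\tag{15}$$

Write $\mathrm{err}_0(G)$ and $\mathrm{err}_1(G)$ for the absolute coverage errors at $x_0$ under the null and the alternative.

(b) We may intersect the output with the cube. By Blaschke's selection theorem, convex subsets of the cube are totally bounded in the pseudometric $P_0(\cdot\triangle\cdot)$. Among those with $\mathrm{err}_0\le\eta$, choose a finite $w_0$-net $G_1,\dots,G_J$. Let $f_j$ be the perturbation for $G_j$ with $w=w_0$.

Take $\theta=cN^{-\beta/(2\beta+d)}$. For small $c$, (15) and Pinsker's inequality put each of the $J$ alternatives within total variation $1/(4J)$ of the null. Set $\lambda=\theta w_0/4\le\eta$.

If $\mathrm{err}_0(G)>\lambda$ has null probability at least $\frac12$, the risk is at least $\lambda/2$. Otherwise, for some $j$, the event

$$\{\mathrm{err}_0(G)\le\lambda,\ P_0(G\triangle G_j)\le w_0\}$$

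has null probability at least $1/(2J)$. It then has probability at least $1/(4J)$ under alternative $j$. On this event, (13) gives $\mathrm{err}_1(G)\ge\theta w_0/2-\lambda=\lambda$. The risk is therefore at least $\lambda/(4J)$.

(c) Take $\theta=1$ and $w=cN^{-2\beta/(2\beta+d(D+2))}$. For small $c$ we have $w\le w_0$, and (15) makes the total variation distance at most $\frac12$.

If every member of the nested family has $\mathrm{err}_0>w/4$, we are done. Otherwise choose a member $G^\star$ with $\mathrm{err}_0(G^\star)\le w/4$ and use its perturbation. For any member $G$ with $\mathrm{err}_0(G)\le w/4$, nestedness gives

$$P_0(G\triangle G^\star)=|P_0(G)-P_0(G^\star)|\le w/2,$$

so (13) yields $\mathrm{err}_1(G)\ge3w/4-w/4=w/2$. Thus $\mathrm{err}_0+\mathrm{err}_1\ge w/4$ on the whole family. Integrating against the common part of the two sample laws, which has mass at least $\frac12$, shows that the two expected errors sum to at least $w/8$. The risk is at least $w/16$. □
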